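# How Many Modalities Must a Shapley Ranking Keep? Tight Bounds for Input-Dependent Screening of Independent Modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley values and their uncertainty intervals are used to decide which modalities matter at a given input. We ask how long the resulting list must be to contain, at most inputs, all the modalities read by a near-optimal policy that measures $q$ modalities one after another. We consider independent modalities, a bounded response, squared loss and sufficiently accurate fitted predictors, and we allow arbitrary interactions. At any fixed small accuracy, the worst-case answer is $\exp\{\Theta(\sqrt{q\log q})\}$. A ranking by locally averaged widths of Shapley intervals attains this length, whatever the number of modalities. No bandwidth and no upper-quantile ranking improves the exponent. Neither does any method that probes the predictors non-adaptively, unless it makes $\exp\{\Omega(\sqrt{q\log q})\}$ evaluations. When $q$ measurements determine the regression function exactly, the lower bounds hold with exponent $\Omega(\sqrt q)$. Conditioning the local widths only on the modalities measured so far gives a near-optimal policy with $O(q^4)$ expected measurements.

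## 1 Introduction

A multimodal predictor may have access to many sensors, scans or image patches, of which only a few matter for any one case. Which few they are can depend on the case. The result of one diagnostic test, for example, determines which test is worth performing next.

Chandy et al. (2026) address this with conformal Shapley intervals. They rank modalities at each input by an upper conditional quantile of the instance-level Shapley value, and keep the top of the list. Their analysis, like that of He et al. (2024), relies on a utility that is nearly additive, and it compares with the best fixed subset. It therefore leaves out the interactions through which one modality makes another relevant. This suggests a basic question: *when modalities interact, how far down a Shapley ranking must one go to find the modalities that a good sequential policy would use?*

We answer this question for independent modalities, a bounded response and squared loss. A selected set is called a *screen* if, at most inputs, it contains everything measured by a near-optimal $q$-step policy. We rank modalities by the relative width of their Shapley intervals, averaged over randomly perturbed copies of the input. At fixed accuracy, and with accurate enough predictors, the top
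$$\exp\{O(\sqrt{q\log q})\}$$
modalities form a screen for every regression function. Local averaging is essential. Neither the width at the input itself nor its global mean admits any bound in terms of $q$. For monotone models with binary modalities, however, the plain ranking by absolute SHAP value suffices.

The exponent is optimal up to a constant factor. We construct one model on which all bandwidths and all quantile levels above $3/4$ fail, even with exact Shapley values. A second lower bound applies to every method that fixes its perturbations before seeing the predictor's answers. These methods include the usual sampling versions of SHAP and LIME. A sampling version of our ranking matches this bound in the exponent, up to a polylogarithmic factor in the number of modalities.

The square root comes from a conflict between two requirements. To notice that a group of $q$ modalities matters, a perturbation may have to change about $\sqrt q$ of them. It must also leave untouched the $q$ other modalities that make the group relevant. Sequential conditioning avoids the conflict, and we show that the local widths then yield a policy of polynomial cost.

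## 2 Background

### 2.1 Shapley Values

For a game $e:2^{[p]}\to\mathbb R$, the Shapley value $\mathrm{Sh}_j(e)$ is the mean of $e(S\cup\{j\})-e(S)$, where $S$ is the set of predecessors of $j$ in a uniformly random order. Let $S_t$ contain each index independently with probability $t$. The integral formula of Owen (1972) gives
$$
\mathrm{Sh}_j(e)=\int_0^1\mathbb E\big[e(S_t\cup\{j\})-e(S_t\setminus\{j\})\big]dt
=\int_0^1\frac{\mathbb E[e(S_t)(\mathbf 1\{j\in S_t\}-t)]}{t(1-t)}\,dt. \tag{1}
$$

### 2.2 Multimodal Learning and Acquisition Policies

Let $X=(X_1,\dots,X_p)$ have independent coordinates, each in an arbitrary space, and let $Y\in[-1,1]$. We use squared loss, which covers binary classification with the Brier score. Write $f(x)=\mathbb E[Y\mid X=x]$, and let $\mu_S(x)$ be the integral of $f$ over the coordinates outside $S$. A fitted predictor $\hat\mu_S(x)\in[-1,1]$ depends only on $x_S$. All statements are conditional on the training data.

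A *policy* $\tau$ measures modalities one at a time. Each choice depends on the values already seen and on an independent random seed. Let $S_\tau$ be the measured set, and let $H$ be the final history, including the seed. Given $H$, the unmeasured modalities retain their product law, so $\mathbb E[Y\mid H]=\mu_{S_\tau}(X)$. The utility of $\tau$ is
$$U(\tau)=\operatorname{Var}(Y)-\mathbb E\big(Y-\mu_{S_\tau}(X)\big)^2=\operatorname{Var}\big(\mathbb E[Y\mid H]\big).$$
A *$q$-step policy* makes at most $q$ measurements. We write $\mathrm{OPT}_q$ for the supremum of $U$ over these policies. It is at least the utility of the best fixed set of size $q$.

### 2.3 Random Resampling

For $s\in[0,\infty]$, let $P_s$ be the Markov kernel that redraws each coordinate from its marginal law, independently with probability $1-e^{-s}$. These kernels are reversible for the law of $X$ and satisfy $P_sP_t=P_{s+t}$. Define
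$$R_h=\frac1h\int_0^hP_s\,ds,\qquad R_0=P_0,\qquad R_\infty=P_\infty .$$
Thus $R_h$ averages over a neighborhood of the input with bandwidth $h$.

## 3 Localized Shapley Intervals

### 3.1 Widths of Shapley Intervals

Following Chandy et al. (2026), let $\varphi_j(x,y)$ be the Shapley value of the game
$$S\mapsto(y-\hat\mu_\emptyset)^2-(y-\hat\mu_S(x))^2 .$$
Let $\hat\psi_j(x)$ and $\hat\chi_j(x)$ be the Shapley values of $S\mapsto\hat\mu_S(x)$ and $S\mapsto\hat\mu_S(x)^2$. By linearity,
$$\varphi_j(x,y)=2y\,\hat\psi_j(x)-\hat\chi_j(x).$$
A conformal prediction interval $C(x)$ for $Y$ therefore gives intervals $\varphi_j(x,C(x))$, which cover all $p$ Shapley values whenever $C(x)$ covers $Y$. Their lengths are $2|C(x)|\,|\hat\psi_j(x)|$. The same holds for the images of conditional quantile intervals of $Y$.

The factor $2|C(x)|$ is common to all modalities, so we call $|\hat\psi_j(x)|$ the *relative width*. With the exact predictors $\mu_S$ we write $\psi_j$. This is the SHAP value of Lundberg and Lee (2017).

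### 3.2 Construction of the Ranking

The *local width* of modality $j$ at bandwidth $h$ is
$$W_j^h(x)=R_h|\hat\psi_j|(x).$$

> **Algorithm 1: Screening by local widths**
>
> **Input:** an input $x$, predictors $\hat\mu_S$, a list length $K$.
> 1. Compute $W_j^1(x)$ for every $j\in[p]$.
> 2. Return the set $A_K(x)$ of the $\min(K,p)$ modalities with the largest values, breaking ties arbitrarily.

The bandwidth is fixed at one, so a single ranking serves every $q$.

### 3.3 Modality Screening and Acquisition

A selector that sees the whole input can encode the response in its choice of set (Jethani et al., 2021). The following criterion gives no credit for such encoding.

**Definition.** A possibly randomized set $A=A(X)$ is a *$(q,\varepsilon)$-screen* if some $q$-step policy $\tau$ satisfies
$$U(\tau)\ge\mathrm{OPT}_q-\varepsilon\qquad\text{and}\qquad\mathbb P(S_\tau\subseteq A)\ge1-\varepsilon .$$

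A screen supports accurate prediction. Run $\tau$, and predict zero if it requests a modality outside $A$. This uses only the selected modalities, and its risk is within $2\varepsilon$ of the optimal $q$-step risk.

A screen also contains an explanation. Suppose that $Y\in\{\pm1\}$ is computed by a decision tree of depth $q$. Then redrawing all modalities outside $S_\tau$ changes the label with probability at most $\varepsilon/2$.

Algorithm 1 needs the whole input. Our second procedure applies when measurements are costly. For $\varepsilon\in(0,1)$, put
$$h=\frac{\varepsilon}{16q},\qquad\theta=\frac{\varepsilon^2}{1024q^2},\qquad b_j(T,x_T)=\mathbb E[W_j^h(X)\mid X_T=x_T]. \tag{2}$$
Let $\kappa(s)=4\min(s,h-s)/h^2$ be the triangular density on $[0,h]$.

> **Algorithm 2: Acquisition by local widths**
> 1. Draw $s\sim\kappa$. Mark each modality with probability $1-e^{-s}$, and draw an independent substitute for each marked modality. Let $\tilde X$ be $X$ with these substitutions.
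> 2. Start with $T=\emptyset$. While some $j\notin T$ has $b_j(T,\tilde X_T)\ge\theta$, measure the first such modality and add it to $T$.

The functions $W_j^h$ are the same at every step. Only the conditioning changes.

## 4 Theoretical Guarantees

Throughout, $c,C>0$ denote universal constants, and $\ell=\log(2q/\varepsilon)$.

**Assumption 1 (Independence and boundedness).** The modalities are independent, and $|Y|\le1$.

**Assumption 2 (Accuracy of the predictors).** For every $S$, we have $\mathbb E(\hat\mu_S(X)-\mu_S(X))^2\le\delta^2$, where $\delta\le\varepsilon^2/(4000q^{3/2})$.

Neither assumption restricts the form of $f$, and the required accuracy does not depend on $p$. The appendix extends the next theorem to laws that are close to a product law in total variation.

**Theorem 1 (Screening by Local Widths).** *Under Assumptions 1 and 2, the set $A_K(X)$ is a $(q,\varepsilon)$-screen whenever*
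$$K\ge K_0:=\exp\{C(\sqrt{q\ell}+\ell)\}.$$
*A Monte Carlo version returns a $(q,2\varepsilon)$-screen of the same size. It uses at most $K_0\log^2(2p)$ evaluations of the predictors, all chosen in advance.*

**Corollary 2 (Plain SHAP for Monotone Models).** *Under Assumption 1, suppose that the modalities are binary and that $f$ is monotone, in either direction, in each of them. Then for $K\ge K_0$, the $K$ modalities with the largest $|\psi_j(X)|$ form a $(q,\varepsilon)$-screen.*

We next show that no other bandwidth or upper quantile does better. Take exact predictors and any probability measure $\nu$ on $[0,\infty]$. At input $x$, draw $s\sim\nu$, then $X^*\sim P_s(x,\cdot)$, and then $Y^*$ from its conditional law given $X^*$. A *Shapley ranking* orders the modalities by one of the following scores:

- the mean of $|\psi_j(X^*)|$;
- the $(1-\alpha)$-quantile of $|\psi_j(X^*)|$;
- the $(1-\alpha)$-quantile of $\varphi_j(X^*,Y^*)$.

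Here $\alpha\in(0,1/4)$ is arbitrary. The last score, with $\nu$ concentrated at zero, is the population version of the score of Chandy et al. (2026).

**Theorem 3 (Lower Bound for Shapley Rankings).** *For every sufficiently large $q$, there are models satisfying Assumption 1 with the following properties.*

*(a) In one model, for every Shapley ranking and every $K\le\exp(c\sqrt{q\log q})$, the top $K$ modalities do not form a $(q,1/200)$-screen.*

*(b) In another, a $q$-step policy determines $f$ exactly. For every Shapley ranking and every $K\le\exp(c\sqrt q)$, the top-$K$ set $A$ is not a $(q,1/200)$-screen, and $\mathbb E(f(X)-\mu_A(X))^2\ge1/26$.*

The obstruction is not specific to Shapley values. A *non-adaptive selector* knows the law of $X$ and sees $x$. It chooses $Q$ pairs $(S,x')$, possibly at random, and receives the exact values $\mu_S(x')$. It then returns a set, using any amount of computation.

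**Theorem 4 (Lower Bound for All Non-Adaptive Selectors).** *Let $q$ be sufficiently large and $p\ge\exp(\sqrt{q\log q})$. There is a product law on $p$ modalities with the following property. Every non-adaptive selector that makes $Q\le\exp(c\sqrt{q\log q})$ evaluations and returns at most $p/(100q)$ modalities fails to be a $(q,1/200)$-screen for some $f$ with $|f|\le1$.*

*With $Q\le\exp(c\sqrt q)$, the same statement holds for functions $f$ that a $q$-step policy determines exactly.*

For fixed $\varepsilon\le1/200$, the worst-case length required by the best Shapley ranking is thus $\exp\{\Theta(\sqrt{q\log q})\}$. Sequential conditioning removes the exponential cost.

**Theorem 5 (Near-Optimal Acquisition).** *Under Assumptions 1 and 2, Algorithm 2 has utility at least $\mathrm{OPT}_q-\varepsilon$ and makes at most $Cq^4/\varepsilon^4$ measurements in expectation.*

All proofs are in the appendix.

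## 5 Models on Which Rankings Fail

### 5.1 The Two Extreme Bandwidths

**Proposition 6.** *Let $K\ge1$ and $h\in\{0,\infty\}$. There is a model satisfying Assumption 1 in which, with exact predictors, the $K$ largest values of $W_j^h$ do not give a $(4,1/200)$-screen.*

At $h=0$, a main effect can cancel an interaction. At $h=\infty$, the selected set cannot follow the input.

### 5.2 Addressed Cells

Theorems 3 and 4 share one construction. Let $n$ be the largest odd integer with $2n+2\le q$. A *cell* is a block $z$ of independent uniform signs, each of which is a modality. It has $n$ *payload* bits, and each payload bit has a set of $n$ *guards* in the cell. We use two cell functions $\xi_0$, each with an integer parameter $D$. Below, $c_0$ is a small universal constant.

**Majority cell.** The cell has $n$ bits, and $\xi_0$ is their majority. Every bit is a payload bit, and its guards are the whole cell. Put $D=\lfloor c_0\sqrt n\rfloor$. The payload bits are called *shielded* when $|\sum_iz_i|>4D+2$.

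**Gated cell.** The cell has payload bits $y_1,\dots,y_n$. Each $y_i$ has its own further guards $\omega_{i1},\dots,\omega_{in}$. With clip denoting truncation to $[-1,1]$, let
$$\xi_0(z)=\operatorname{clip}\Big(n^{-1/2}\sum_iy_i\mathbf 1\Big\{\sum_k\omega_{ik}>0\Big\}\Big).$$
Put $D=\lfloor c_0\sqrt{n\log n}\rfloor$. The bit $y_i$ is *shielded* when $\sum_k\omega_{ik}<-4D$.

Both cells have the following property.

> $(\star)$ If a payload bit is shielded at $z$, then flipping it does not change $\xi_0$ at any $z'$ that differs from $z$ in at most $2D$ of its guards.

Take $N=2^D$ independent cells $z^0,\dots,z^{N-1}$ of one type. Add *address* modalities $w_1,\dots,w_n$, uniform on $\{0,\dots,2N-1\}$. Let $\bar w=\sum_iw_i\bmod 2N$. The *addressed cell* is $a=\bar w\bmod N$. Set $\sigma=1$ if $\bar w<N$ and $\sigma=-1$ otherwise, and let $\xi=\sigma\xi_0(z^a)$.

Finally, let $M=\lfloor N/(100n)\rfloor$. Add a modality $v$ uniform on $[M]$ and uniform signs $u_1,\dots,u_M$, which we call *decoys*. The response $Y\in\{\pm1\}$ has conditional mean
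$$f=\tfrac25\xi+\beta u_v,\qquad\beta\in\{0,\tfrac1{10}\}. \tag{3}$$
If any address modality is unobserved, then $\sigma$ is uniform given $a$ and the observed modalities. The conditional mean of $\xi$ is then zero.

A policy can read the address, the payload of the addressed cell, $v$ and $u_v$ in at most $q$ steps. With majority cells, this determines $f$. A perturbation, in contrast, can detect a shielded bit only by disturbing many of its guards while preserving the address.

## 6 Related Work

**Shapley values and sufficient explanations.** Huang and Marques-Silva (2023) and Bilodeau et al. (2024) show that SHAP values can misrepresent relevance at individual inputs. The cancellation in Proposition 6 is of this kind. Bhattacharjee et al. (2025) justify discarding a feature globally when its SHAP values are small on average under the product of the marginals. A recent preprint (arXiv:2612.40833) bounds the SHAP values of irrelevant features in shallow trees. To our knowledge, earlier work does not determine how many top-ranked features are needed to contain a sufficient input-dependent set.

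**Modality selection and decision trees.** Cheng et al. (2022), He et al. (2024) and Chandy et al. (2026) compare with fixed subsets, under approximate conditional independence or linear structure. Blanc, Lange and Tan (2021) find explanations of polynomial size for uniform bits by adaptive queries. The polynomial cost in Theorem 5 is in line with their result. What is added is that one fixed family of Shapley functions suffices. Our pruning step adapts the hybrid argument of O'Donnell et al. (2005) and the pruning and smoothing method of Blanc, Lange, Qiao and Tan (2021).

**Noise operators and non-adaptive lower bounds.** We use the reverse hypercontractive inequality of Mossel et al. (2013). The expression of Shapley values through the functional ANOVA decomposition is standard (Owen, 2014; Bordt and von Luxburg, 2023). Hiding majority variables among address variables is an idea from lower bounds for tolerant property testing (Pallavoor et al., 2020), where square-root exponents also arise (Nadimpalli and Patel, 2024). The gated cell supplies the additional logarithm needed here.

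## 7 Conclusion

For independent modalities and squared loss, local Shapley widths screen for a near-optimal sequential policy under arbitrary interactions. At fixed small accuracy, the worst-case list length is $\exp\{\Theta(\sqrt{q\log q})\}$. The same exponent limits every non-adaptive selector.

These results concern systems with many modalities, since Theorem 1 is informative only when $p>K_0$. The theorem guarantees a good predictor based on the selected modalities, but that predictor need not be the plug-in $\mu_{A(x)}(x)$. For models determined exactly in $q$ steps, our bounds leave a factor $\sqrt{\log q}$ in the exponent. Closing that gap and treating strongly dependent modalities remain open.

## Appendix: Theoretical Proofs

### A.1 Preliminary Lemmas

Assumptions 1 and 2 are in force, and $h,\theta$ are as in (2). Let $E_j$ integrate out coordinate $j$, and put
$$L_j=I-E_j,\qquad e_j=\hat\psi_j-\psi_j,\qquad F=\int_0^h\kappa(s)P_sf\,ds .$$
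For any bounded function $G$ of the history of a policy $\tau$, expanding $\mathbb E(\mathbb E[f\mid H]-G)^2\ge0$ gives
$$U(\tau)\ge2\mathbb E[f(X)G]-\mathbb EG^2-(\mathbb Ef)^2. \tag{4}$$

**Lemma 7 (Norm Bounds).** *For every $x$ and every bandwidth $h'$,*
$$\sum_j\hat\psi_j(x)^2\le\pi^2,\qquad\sum_jW_j^{h'}(x)^2\le\pi^2,\qquad\mathbb E\sum_j(R_{h'}|e_j|)^2\le\pi^2\delta^2 .$$

*Proof.* The variables $(\mathbf 1\{j\in S_t\}-t)/\sqrt{t(1-t)}$ are orthonormal. Bessel's inequality and (1) give
$$\|\mathrm{Sh}(e)\|_2\le\int_0^1\frac{(\mathbb E\,e(S_t)^2)^{1/2}}{\sqrt{t(1-t)}}\,dt .$$
Since $\int_0^1(t(1-t))^{-1/2}dt=\pi$, taking $e(S)=\hat\mu_S(x)$ proves the first bound. Taking $e(S)=\hat\mu_S(X)-\mu_S(X)$ and using Minkowski's inequality gives $\mathbb E\sum_je_j^2\le\pi^2\delta^2$. The other two bounds follow by Jensen's inequality, because $R_{h'}$ is a Markov kernel that preserves the law of $X$. ∎

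The next lemma explains why local averaging defeats cancellation.

**Lemma 8 (Local Widths Dominate Smoothed Influence).**

*(a) At every input, $|L_jF|\le(4/h)R_h|\psi_j|$.*

*(b) If $G\in[-1,1]$ is a function of the history of a $q$-step policy, then $|\mathbb E[(f-F)(X)G]|\le qh$.*

*Proof.* For $V\subseteq[p]$, let $f_V=\prod_{i\in V}L_i\prod_{i\notin V}E_if$. Then
$$\mu_S=\sum_{V\subseteq S}f_V,\qquad L_jf=\sum_{V\ni j}f_V,\qquad P_sf_V=e^{-s|V|}f_V .$$
The game $S\mapsto\mathbf 1\{V\subseteq S\}$ gives Shapley value $1/|V|$ to each member of $V$ and zero to the others. Hence $\psi_j=\sum_{V\ni j}f_V/|V|$, and
$$-\frac d{ds}P_s\psi_j=L_jP_sf .$$
Since $\kappa(0)=\kappa(h)=0$, integration by parts gives $L_jF=\int_0^h\kappa'(s)P_s\psi_j\,ds$. As $|\kappa'|=4/h^2$, part (a) follows.

For (b), fix the seed, so that $G$ is a function of $x$. Resampling changes $G$ only if it hits one of at most $q$ measured coordinates. Thus $|G-P_sG|\le2qs$. By reversibility,
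$$|\mathbb E[(f-F)G]|\le\int_0^h\kappa(s)\,\mathbb E|G-P_sG|\,ds\le qh .\qquad∎$$

**The pruned policy.** A randomized policy is a mixture of deterministic ones. We may therefore fix a deterministic $q$-step policy $\tau$ with $U(\tau)\ge\mathrm{OPT}_q-\varepsilon/4$. Let $g(x)=\mu_{S_\tau(x)}(x)$, and let $X'$ be an independent copy of $X$.

First run an arbitrary deterministic policy $\tau_0$, which may measure nothing. Then simulate $\tau$, keeping track of the set $T$ of modalities actually measured. When $\tau$ requests $j$, proceed as follows.

- If $j\in T$, return $X_j$.
- If $j\notin T$ and $b_j(T,X_T)\ge\theta$, measure $X_j$ and return it.
- Otherwise, *skip* $j$ and return $X'_j$.

Let $G$ be the prediction made by the simulated policy.

**Lemma 9 (Pruning).** *For every $\tau_0$,*
$$2\mathbb E[F(X)G]-\mathbb EG^2-(\mathbb Ef)^2\ge\mathrm{OPT}_q-\tfrac78\varepsilon .$$

*Proof.* Let $j_1,j_2,\dots$ be the requests, which are distinct. Pad the simulation with empty steps so that it has exactly $q$ steps. Let $T_t$ be the measured set after step $t$. Let $\mathcal G_t$ record all values of $X$ and $X'$ used up to that step, including those used by $\tau_0$.

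Define $Z^t$ by replacing $X_j$ with $X'_j$ for every $j$ skipped *after* step $t$. Then $Z^q=X$ and $G=g(Z^0)$.

We claim that, given $\mathcal G_t$, the vector $Z^t$ has the same law as $X$. That is, it equals $X$ on $T_t$ and has the product law elsewhere. This is clear for $t=q$, and we argue by backward induction. The request $j_t$ and the action taken at step $t$ are determined by $\mathcal G_{t-1}$.

If step $t$ is not a skip, then $Z^{t-1}=Z^t$. Any newly measured coordinate has its marginal law given $\mathcal G_{t-1}$, so the claim passes to $t-1$.

If step $t$ is a skip, then $T_t=T_{t-1}$, and $\mathcal G_t$ adds only $X'_{j_t}$. The conditional law of $Z^t$ does not depend on this value. Thus, given $\mathcal G_{t-1}$, the vector $Z^{t-1}$ is obtained from $Z^t$ by independently redrawing coordinate $j_t$. The claim again passes to $t-1$.

At a skip, this description and Lemma 8(a) give
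$$
\begin{aligned}
\mathbb E\big[|F(Z^t)-F(Z^{t-1})|\ \big|\ \mathcal G_{t-1}\big]
&\le2\,\mathbb E\big[|L_{j_t}F|(X)\mid\mathcal G_{t-1}\big]\\
&\le\frac8h\Big(\theta+\mathbb E\big[R_h|e_{j_t}|(X)\mid\mathcal G_{t-1}\big]\Big).
\end{aligned}
$$
Sum over $t$. Because the requests are distinct, the Cauchy–Schwarz inequality and Lemma 7 yield
$$\mathbb E|F(X)-F(Z^0)|\le\frac8h\big(q\theta+\pi\sqrt q\,\delta\big)\le\frac\varepsilon4 .$$

The claim also shows that $Z^0$ has the law of $X$. Hence $\mathbb EG^2=\mathbb Eg^2$, and Lemma 8(b) gives
$$\mathbb E[F(X)G]\ge\mathbb E[Fg]-\frac\varepsilon4\ge\mathbb E[fg]-\frac\varepsilon{16}-\frac\varepsilon4 .$$
Finally, $2\mathbb E[fg]-\mathbb Eg^2-(\mathbb Ef)^2=U(\tau)\ge\mathrm{OPT}_q-\varepsilon/4$. ∎

The pruned policy measures only modalities whose widths are large on average, given its history. We now turn this average into a lower bound at the realized input. Put
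$$\Lambda=\log\frac{2q}{\varepsilon\theta},\qquad s_0=\min\Big\{\frac12,\sqrt{\frac\Lambda q}\Big\},\qquad\lambda=h\exp\Big(-qs_0-\frac{3\Lambda}{s_0}\Big).$$
Then $\log(1/\lambda)\le C(\sqrt{q\ell}+\ell)$.

**Lemma 10 (From Conditional Means to Realized Widths).** *If $|T|\le q$ and $b_j(T,x_T)\ge\theta$, then*
$$\mathbb P\big(W_j^1(X)<\lambda\mid X_T=x_T\big)\le\varepsilon/q .$$

*Proof.* Corollary 1.11 of Mossel et al. (2013) states that, for positive $u$ on a finite product space and $r'<r<1$,
$$\|P_su\|_{r'}\ge\|u\|_r\qquad\text{whenever}\qquad s\ge\log\frac{1-r'}{1-r}.$$
It extends to bounded nonnegative functions on general product spaces. One adds a positive constant, approximates on finite product partitions, and lets the constant tend to zero.

Apply it on the coordinates outside $T$, with $u=W_j^h(x_T,\cdot)/2\in[0,1]$. Take $r=\tanh(s_0/2)\ge s_0/3$ and $r'=-r$. This gives
$$\mathbb E(P_{s_0}u)^{-r}\le\frac1{\mathbb Eu^r}\le\frac1{\mathbb Eu}\le\frac2\theta .$$
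By Markov's inequality, $P_{s_0}u\ge e^{-\Lambda/r}\ge e^{-3\Lambda/s_0}$ with probability at least $1-\varepsilon/q$.

Resampling at time $s_0$ leaves all of $T$ untouched with probability at least $e^{-qs_0}$. Since $s_0+h\le1$,
$$W_j^1(x)\ge\int_{s_0}^{s_0+h}P_t|\hat\psi_j|(x)\,dt=hP_{s_0}W_j^h(x)\ge he^{-qs_0}(P_{s_0}u)(x_{T^c}).\qquad∎$$

### A.2 Upper Bounds

**Proof of Theorem 1.** Take the pruned policy with $\tau_0$ empty. It is a $q$-step policy with seed $X'$. By (4), Lemma 8(b) and Lemma 9, its utility is at least
$$\mathrm{OPT}_q-\tfrac78\varepsilon-2qh=\mathrm{OPT}_q-\varepsilon .$$
Apply Lemma 10 conditionally on the history before each measurement. By a union bound, with probability at least $1-\varepsilon$, every measured modality has $W_j^1(X)\ge\lambda$. By Lemma 7, at most $\pi^2/\lambda^2$ modalities have this property. All of them belong to $A_K(X)$ when $K\ge\pi^2/\lambda^2$.

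For the Monte Carlo version, draw $B$ inputs $x'$ from $R_1(x,\cdot)$. Put $\gamma=\lambda/64$. For each $x'$, draw $B$ pairs $(t,S_t)$, with $t$ uniform on $[\gamma,1-\gamma]$. Estimate $\hat\psi_j(x')$ by the average of
$$(1-2\gamma)\,\hat\mu_{S_t}(x')\,\frac{\mathbf 1\{j\in S_t\}-t}{t(1-t)} .$$
The same evaluations serve every $j$. Each term is bounded by $1/\gamma$, and by (1) the bias is at most $4\gamma$. Let $\hat W_j$ be the average, over the inputs $x'$, of the absolute values of these estimates.

Take $B=\lceil C\lambda^{-4}\log(2p/(\varepsilon\lambda))\rceil$. Hoeffding's inequality and a union bound, applied to both levels of sampling, give $\max_j|\hat W_j-W_j^1(x)|\le\lambda/4$ with probability at least $1-\varepsilon$. On this event,
$$\{j:W_j^1\ge\lambda\}\subseteq\{j:\hat W_j\ge3\lambda/4\}\subseteq\{j:W_j^1\ge\lambda/2\}.$$
The last set has at most $4\pi^2/\lambda^2$ elements, and the procedure uses $B^2$ evaluations. Enlarging the constant in $K_0$ completes the proof. ∎

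**Remark (Weak dependence).** Suppose that the law of $X$ is within total variation distance $\eta$ of a product law, and use that product law for resampling. Keep the same law of $Y$ given $X$, and mark quantities under the product law with a prime.

Comparing densities gives $\mathbb E'|\mu_S-\mu_S'|\le4\eta$, and hence
$$\mathbb E'(\hat\mu_S-\mu_S')^2\le2\delta^2+24\eta .$$
Probabilities under the two laws differ by at most $\eta$, and utilities of policies differ by at most $8\eta$. Therefore, if $\sqrt{2\delta^2+24\eta}$ satisfies the bound in Assumption 2, then $A_K$ is a $(q,\varepsilon+16\eta)$-screen for $K\ge K_0$.

**Proof of Corollary 2.** Code the modalities as $0$ and $1$. Let $m_j=\mathbb EX_j$, and let $\partial_jf$ be the difference between the values of $f$ at $x_j=1$ and $x_j=0$. The decomposition in Lemma 8 gives $\psi_j=\int_0^\infty P_sL_jf\,ds$. Since $L_jf=(x_j-m_j)\partial_jf$ and $\partial_jf$ has constant sign,
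$$|\psi_j(x)|=|x_j-m_j|\,\Gamma_j(x),\qquad\Gamma_j=\int_0^\infty e^{-s}P_s|\partial_jf|\,ds .$$
The function $\Gamma_j$ does not depend on $x_j$, and $P_s\Gamma_j\le e^s\Gamma_j$. Also,
$$\mathbb E|X_j-m_j|=2m_j(1-m_j)\le2|x_j-m_j| .$$
With exact predictors, it follows that $W_j^1\le2e|\psi_j|$. Every modality with $W_j^1\ge\lambda$ therefore has $|\psi_j|\ge\lambda/(2e)$. By Lemma 7, at most $4e^2\pi^2/\lambda^2$ modalities satisfy the latter inequality. Conclude as in Theorem 1. ∎

**Proof of Theorem 5.** Let $\tau_0$ be the threshold policy in step 2 of Algorithm 2. It runs on $\tilde X$, which has the law of $X$.

The event that $j$ is measured is a disjoint union of histories at which the conditional mean of $W_j^h(\tilde X)$ is at least $\theta$. By Jensen's inequality,
$$\theta^2\,\mathbb P(j\text{ is measured})\le\mathbb E(W_j^h)^2 .$$
Lemma 7 then bounds the expected number of measurements by $\pi^2/\theta^2$.

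Apply Lemma 9 to $\tau_0$, with $\tilde X$ in place of $X$. When $\tau_0$ stops, every unmeasured modality is below the threshold. The simulation therefore makes no further measurement, and $G$ is a function of the history of Algorithm 2 and an independent seed. Reversibility gives $\mathbb E[f(X)\mid\tilde X]=F(\tilde X)$, so
$$\mathbb E[f(X)G]=\mathbb E[F(\tilde X)G].$$
The utility bound follows from (4) and Lemma 9. ∎

### A.3 Lower Bounds

We use the model (3), with $c_0$ sufficiently small and $q$ sufficiently large. Call a modality *critical* at $x$ if it is a shielded payload bit of the addressed cell.

**Lemma 11 (Good Policies Measure Critical Modalities).** *For either cell type and either value of $\beta$, every $q$-step policy with utility at least $\mathrm{OPT}_q-1/200$ measures a critical modality with probability at least $1/10$. Consequently, a set that contains a critical modality with probability at most $1/20$ is not a $(q,1/200)$-screen.*

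*Proof.* The variables $\xi$ and $u_v$ are centered functions of disjoint groups of modalities. They are independent, and they remain so given the history $H$. Therefore
$$U(\tau)=\tfrac4{25}\,\mathbb E\big(\mathbb E[\xi\mid H]\big)^2+\beta^2\,\mathbb E\big(\mathbb E[u_v\mid H]\big)^2 .$$
The policy described in Section 5.2 has utility $\frac4{25}V+\beta^2$, where $V$ is the second moment of the conditional mean of $\xi_0$ given the payload. A policy as in the statement must thus satisfy
$$\mathbb E\big(\mathbb E[\xi\mid H]\big)^2\ge V-\tfrac1{32}. \tag{5}$$

*Majority cells.* Here $V=1$. The conditional mean of $\xi$ is zero unless the policy measures the whole address and some bit of the addressed cell. By (5), it does so with probability at least $31/32$. By the central limit theorem, the addressed cell is shielded with probability at least $0.99$. The claim follows.

*Gated cells.* Put
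$$J=n^{-1/2}\sum_iy_i,\qquad J_1=n^{-1/2}\sum_iy_i\mathbf 1\Big\{\sum_k\omega_{ik}>0\Big\}.$$
Given the guards, $J-J_1$ is centered and independent of $J_1$. By the Cauchy–Schwarz inequality,
$$\sqrt V\ge\mathbb E[J\xi_0]=\mathbb E[J_1\operatorname{clip}(J_1)].$$
As $n\to\infty$, the variable $J_1$ converges in law to $Z\sim\mathcal N(0,1/2)$, with bounded second moments. The last expectation therefore tends to $\frac12\mathbb P(|Z|<1)>0.42$. Hence $V\ge1/6$ for large $n$.

Let $m=\sqrt n/10$. Let $\mathcal E$ be the event that the policy measures the whole address and more than $m$ payload bits of the addressed cell. Outside $\mathcal E$, we have $|\mathbb E[\xi\mid H]|\le1/10$. Indeed, this mean is zero if the address is incomplete. Otherwise, the measured payload contributes at most $1/10$ to $J_1$, the rest has a symmetric conditional law, and clip is odd and 1-Lipschitz. So (5) gives
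$$\mathbb P(\mathcal E)\ge\tfrac16-\tfrac1{32}-\tfrac1{100}>0.12 .$$

On $\mathcal E$, at least $m/2$ of these measured payload bits have at most $2q/m\le50\sqrt n$ measured guards. Such a bit is shielded if its unmeasured guards sum to less than $-4D-50\sqrt n$.

A sum of $n'$ independent uniform signs is below $-t\sqrt{n'}$ with probability at least $ce^{-Ct^2}$, for $0\le t\le\sqrt{n'}/4$. For small $c_0$ and large $n$, each of our bits is therefore shielded with conditional probability at least $n^{-1/4}$. These events are independent given $H$. The conditional probability that none occurs is at most $\exp(-n^{1/4}/20)$, which proves the first assertion.

For the second, every such policy leaves the given set with probability at least $1/10-1/20>1/200$. ∎

**Proof of Theorem 3.** Take $\beta=1/10$ and fix $x$. Call a cell bit *hidden* if it is critical at $x$ or lies in a cell that $x$ does not address. We show that every decoy has a strictly larger score than every hidden bit. Put $\rho=\int(1-e^{-s})\,d\nu(s)$.

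An increment of the loss game equals
$$(\mu_{S\cup\{j\}}-\mu_S)(2y-\mu_S-\mu_{S\cup\{j\}}). \tag{6}$$
Since $|f|\le1/2$, the second factor has the sign of $y$ and absolute value in $[1,3]$.

*Hidden bits.* Let $\Delta_j(x')$ be the mean of $|\mu_{S\cup\{j\}}(x')-\mu_S(x')|$, where $S$ is the set of predecessors of $j$ in a random order. Then $|\psi_j|\le\Delta_j$ and $|\varphi_j|\le3\Delta_j$. For a cell bit, the increment is at most $2/5$. It vanishes unless all address modalities precede $j$ and address the cell of $j$. In particular, $\Delta_j\le1/n$ everywhere.

For a hidden bit $j$, consider two exceptional events for $X^*$.

1. Some address modality is redrawn, and the new address is the cell of $j$. This has probability at most $n\rho/N$.
2. The bit is critical, no address modality is redrawn, and at least $D$ of its guards are redrawn. Some one of these $2n$ modalities is redrawn with probability at most $2n\rho$. Given that exactly $d\ge D$ are redrawn, all are guards with probability at most $2^{-d}$. So this event has probability at most $2n\rho/N$.

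Suppose that neither event occurs. Then either $\Delta_j(X^*)=0$, or $j$ is critical, the address is unchanged, and fewer than $D$ of its guards have changed.

In the latter case, $(\star)$ shows that a nonzero increment requires more than $D$ guards outside $S$, with the whole address inside $S$. The last $D$ of these $2n$ modalities in the random order must then all be guards. This has probability at most $2^{-D}=1/N$. We conclude that
$$\Delta_j\le\frac1n,\qquad\mathbb P\Big(\Delta_j(X^*)>\frac1N\Big)\le\frac{3n\rho}N. \tag{7}$$

*Decoys.* Adding $u_i$ to $S$ changes $\mu_S$ by $u_i/(10M)$ if $v$ is unobserved, and by $u_i\mathbf 1\{v=i\}/10$ otherwise. Hence
$$|\psi_{u_i}|=\frac1{20}\Big(\frac1M+\mathbf 1\{v=i\}\Big).$$
By (6), $\varphi_{u_i}\ge|\psi_{u_i}|$ when $y=u_i$. This event has conditional probability at least $1/4$ at every input. Also, $\mathbb P(v^*=i)\ge\rho/M$. Since $M\le N/(100n)$, both $Z=|\psi_{u_i}(X^*)|$ and $Z=\varphi_{u_i}(X^*,Y^*)$ satisfy
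$$\mathbb P\Big(Z\ge\frac{5n}N\Big)\ge\frac14,\qquad\mathbb P\Big(Z\ge\frac1{20}\Big)\ge\frac{25n\rho}N. \tag{8}$$

*Comparison.* The mean score of a hidden bit is at most $4/N$, and that of a decoy is at least $5n/N$. For the quantile scores, (7) and (8) give two cases.

- If $3n\rho/N\le\alpha<1/4$, a hidden bit scores at most $3/N$, and a decoy scores at least $5n/N$.
- If $\alpha<3n\rho/N$, a hidden bit scores at most $3/n$, and a decoy scores at least $1/20$.

For large $n$, the decoy wins in every case. Thus the top $K\le M$ modalities contain no hidden bit, and by Lemma 11 they do not form a screen. Gated cells give $M\ge\exp(c\sqrt{q\log q})$, which proves (a).

Majority cells give $M\ge\exp(c\sqrt q)$. With probability at least $0.99$, all cell bits are hidden. On that event, $A$ contains no cell bit, so $\xi$ contributes nothing to $\mu_A$, and
$$|f(X)-\mu_A(X)|\ge\tfrac25-\tfrac2{10}=\tfrac15 .$$
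Since $0.99/25>1/26$, this proves (b). ∎

**Proof of Theorem 4.** Take $\beta=0$, omit $v$ and the decoys, and let all $p$ modalities be uniform on $\{0,\dots,2N-1\}$. We choose $f$ at random, independently of $X$.

Assign the roles of address modalities and cell bits to distinct, uniformly random positions. There are at most $n+N(n^2+n)\le p/2$ roles. A cell bit is the parity of the symbol in its position, written as a sign. Each address modality reads its symbol through its own independent uniform permutation of the alphabet. The proof of Lemma 11 applies unchanged to every resulting model.

Fix $x$ and the selector's randomness, so that its queries are fixed. Say that a query $(S,x')$ *touches* position $j$ if $j\notin S$ or $x'_j\ne x_j$. Because of the permutations, the cell $a$ addressed by $x$ is uniform and independent of the assignment of positions. Call a query *bad* in either of two cases.

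1. It contains the whole address, changes some address symbol, and still addresses cell $a$.
2. It touches no address position, and touches at least $D$ guards of some payload bit of cell $a$.

For the first case, condition on the assignment and choose a changed address position. Condition also on the other permutations and on the image of the original symbol at this position. The image of the new symbol is uniform on $2N-1$ values, and at most two of them give cell $a$. This case has probability at most $2/(2N-1)$.

For the second case, fix a payload bit. The positions of its $n$ guards and of the $n$ address modalities are exchangeable. The probability that at least $D$ of them are touched, all of them guards, is at most $2^{-D}$. This case has probability at most $n/N$.

If $Q\le N/(100n)$, the probability that some query is bad is thus at most $2nQ/N\le0.02$.

For $i\in[n]$, let $f^{(i)}$ be obtained from $f$ by replacing payload bit $i$ of cell $a$ with the constant $+1$. Let $A^{(i)}$ be the selector's output when its queries are answered using $f^{(i)}$. Suppose that this bit is critical and that no query is bad. Then the answers for $f$ and $f^{(i)}$ agree:

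- a query that omits an address position returns zero in both models;
- a query that contains the address and changes an address symbol addresses another cell;
- every other query touches fewer than $D$ guards of the bit, so $(\star)$ applies.

In this situation, the true output $A$ equals $A^{(i)}$.

Now condition on the permutations, on the address positions (which then determine $a$), and on the positions of all other roles except payload bit $i$ of cell $a$. This determines $f^{(i)}$ and $A^{(i)}$. The position of the remaining bit is uniform over at least $p/2$ possibilities. It lies in $A^{(i)}$ with probability at most $2|A^{(i)}|/p\le1/(50q)$. Summing over $i$ gives
$$\mathbb P(A\text{ contains a critical modality})\le0.02+\frac n{50q}\le0.03 .$$

Some fixed $f$ therefore satisfies this bound, with probability taken over $X$ and the selector's randomness. By Lemma 11, $A$ is not a screen for this $f$. The two choices of cell give the two stated ranges of $Q$. ∎

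**Proof of Proposition 6.** In both examples, $Y=f(X)$, and all modalities other than $v$ are uniform signs.

For $h=0$, let $v$ be uniform on $[K]$, and take
$$f=\tfrac18\big(x_1(1+2x_2)+u_v\big).$$
Then $\psi_1=x_1(1+x_2)/8$, while each of the $K$ signs $u_i$ has a nonzero SHAP value everywhere. The top $K$ therefore omit modality 1 whenever $x_2=-1$.

Four measurements determine $f$, and the conditional variance of $f$ is at least $1/64$ whenever $x_1$ is unmeasured. A policy within $1/200$ of optimal thus measures $x_1$ with probability at least $0.68$. It leaves the selected set with probability at least $0.18$.

For $h=\infty$, let $v$ be uniform on $[2K]$, and take $f=u_v$. The selected set is fixed, so it omits the modality $u_v$ with probability at least $1/2$. Every policy has utility at most the probability that it measures $u_v$, and $\mathrm{OPT}_4=1$. A policy within $1/200$ of optimal therefore leaves the selected set with probability at least $0.495$. ∎
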